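\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\title{In high dimension, every oblivious additive distance sketch\\ is dominated by a hyperplane tessellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study random $m$-bit encodings of the Euclidean ball $B_2^n$ from which an arbitrary decoder recovers distances with additive error $\delta$. We call an encoding an oblivious embedding of a compact set $T\subset B_2^d$ if it succeeds with probability $1-\eta$ on each $1$-Lipschitz image of $T$ with one point added. We show that for every encoding there is a single gaussian hyperplane tessellation that achieves error $O(\delta)$ on all the sets which the encoding embeds, provided that $\delta$ and $\eta$ are below absolute constants and $n\gtrsim\delta^{-2}(d+\log(1/\eta))$. The tessellation has $m$ directions, shifts in a Cantor-type set, and labels of $O(m)$ bits. As a consequence we determine, up to absolute constants, how many bits are needed in high dimension for any set or family of sets. The answer is a chaining functional that is not determined by localized gaussian widths.
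\end{abstract}

\section{Introduction}

We ask how points of $B_2^n$ should be encoded by bit strings, so that the distances within a set can be recovered up to an additive error $\delta$. Throughout, $g,g_1,g_2,\dots$ are independent standard gaussian vectors, and
$$
\ell(T)=\E\sup_{t\in T}\inr{g,t},\qquad \ell_*(T)=\E\sup_{t\in T}|\inr{g,t}|.
$$
The letters $c,C$ and the symbols $\lesssim,\sim$ refer to absolute constants. All random maps are jointly Borel measurable.

The best understood encoding records on which side of each of $m$ random hyperplanes a point lies. Building on work of Plan and Vershynin \cite{PV} and of Oymak and Recht \cite{OR}, Dirksen, Mendelson and Stollenwerk proved the following.

\begin{Theorem}[\cite{DMS}]\label{thm:DMS}
Let $T\subset B_2^n$, $\delta\le 1/2$, $\lambda=C\sqrt{\log(1/\delta)}$ and $\theta=c\delta/\lambda$. Let $\tau_1,\dots,\tau_m$ be independent and uniform in $[-\lambda,\lambda]$. If
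$$
m\gtrsim \lambda^2\frac{\log\mathcal N(T,\theta)}{\delta^2}+\lambda\frac{\ell_*^2((T-T)\cap\theta B_2^n)}{\delta^3},
$$
where $\mathcal N$ is the covering number, then with probability at least $1-2e^{-c\delta^2m/\lambda^2}$ a fixed multiple of the Hamming distance between the strings $(\operatorname{sign}(\inr{g_i,x}+\tau_i))_{i\le m}$ is within $\delta$ of the Euclidean distance on all of $T$.
\end{Theorem}

They also proved two lower bounds of different kinds. One applies to arbitrary encoders and decoders, but only to worst-case finite sets. The other applies to every convex body, but only to this particular encoder. The second one refutes the conjectured rate $\ell_*^2(T)/\delta^2$; see \cite{DS} for the sphere. This leaves a basic question: for a general set, what can an arbitrary encoder do, and can it do better than hyperplanes?

We use the following version, for infinite sets, of the random embeddings considered in \cite{DMS}.

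\begin{Definition}
Let $T\subset B_2^d$ be compact and nonempty. A \emph{copy} of $T$ is a set $W=h(T)\cup\{y\}$, where $h:T\to B_2^n$ is $1$-Lipschitz and $y\in B_2^n$. A random pair consisting of an encoder $f:B_2^n\to\{-1,1\}^m$ and a real-valued decoder $\phi$ is an \emph{oblivious $(\delta,\eta)$-embedding} of $T$ if, for every copy $W$, with probability at least $1-\eta$,
$$
\sup_{x,x'\in W}\big|\phi(f(x),f(x'))-\|x-x'\|_2\big|\le\delta .
$$
\end{Definition}

Thus the encoder knows a bound on the complexity of the data, but not their position. The extra point plays the role of a query.

Our tessellations consist of families of parallel hyperplanes. For a finite set $D$ of positive integers put
$$
P_D=\mathbb Z+\Big\{\sum_{j\in D}b_j2^{-j}:\ b_j\in\{0,1\}\Big\}.
$$
Let $\tau_i$ be independent and uniform in $[0,1]$, and set $u_i(x)=\inr{g_i,x}+\tau_i$. The \emph{$D$-tessellation} is formed by the hyperplanes $\{u_i=p\}$ with $i\le m$ and $p\in P_D$. Let $q:\R\to\R$ satisfy $q(b)-q(a)=2^{-|D|}|P_D\cap(a,b]|$ for $a<b$. Then
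$$
d_D(x,x')=\sqrt{\frac\pi2}\,\frac1m\sum_{i=1}^m|q(u_i(x))-q(u_i(x'))|
$$
is a fixed multiple of the number of hyperplanes that separate $x$ from $x'$. For $D=\emptyset$ there are on average a bounded number of hyperplanes per direction that meet the ball. For $D=\{1,\dots,j\}$ one gets the dithered uniform quantizer studied by Jacques \cite{Jac}.

Points are labelled by binary search. Let $K_j$ be the set of reals whose fractional part has binary digit $0$ at all positions in $\{1,\dots,j\}\setminus D$, so that $K_0=\R$. In round $0$, write the integer parts of $u_1(x),\dots,u_m(x)$ in signed unary notation. In round $j=1,\dots,m$, write the $j$-th digit of each $u_i(x)$ that belongs to $K_{j-1}$. The label $f_D(x)$ is this string, cut or padded to $C_0m$ bits, where $C_0$ is an absolute constant. The decoder $\phi_D$ evaluates the formula for $d_D$, with all unrecorded integer parts and digits set to zero.

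Our main result is that no other construction is needed.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_0,C_1,C_2$ such that for every random encoder $f:B_2^n\to\{-1,1\}^m$ there is a set $D\subset\{1,\dots,m\}$ with the following property. Let $T\subset B_2^d$ be compact, and let
\begin{equation}\label{eq:range}
0<\delta\le c_0,\qquad 0<\eta\le 1/100,\qquad n\ge C_1\delta^{-2}\big(d+\log(1/\eta)\big).
\end{equation}
If $(f,\phi)$ is an oblivious $(\delta,\eta)$-embedding of $T$ for some decoder $\phi$, then $(f_D,\phi_D)$ is an oblivious $(C_2\delta,\eta)$-embedding of $T$. Moreover, on each copy of $T$, with probability at least $1-\eta$, $d_D$ is uniformly within $C_2\delta$ of the Euclidean distance.
\end{Theorem}

The set $D$ depends only on the distribution of $f$. One tessellation therefore matches $f$ simultaneously for all sets, accuracies and confidence levels in the range \eqref{eq:range}.

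The theorem follows from two estimates that are phrased in terms of Talagrand's functionals. For a metric space $(S,\varrho)$ and $\alpha\in\{1,2\}$,
$$
\gamma_\alpha(S,\varrho)=\inf\sup_{t\in S}\sum_{s\ge0}2^{s/\alpha}\varrho(t,S_s),
$$
where the infimum is over subsets with $|S_0|=1$ and $|S_s|\le2^{2^s}$.

\begin{Definition}
A \emph{profile} is a nondecreasing function $\psi:(0,2]\to(0,\infty)$ such that $\psi(r)/r$ is nonincreasing and
$$
\int_0^2\Big(\frac r{\psi(r)}\Big)^2\frac{dr}r\le1 .
$$
Put $\psi_\delta(r)=\min\{\psi(r),r\psi(\delta)/\delta\}$ and $\psi_\delta(0)=0$. We write $\gamma_2(T,\psi_\delta)$ for the $\gamma_2$-functional of $T$ in the metric $\psi_\delta(\|x-x'\|_2)$.
\end{Definition}

\begin{Theorem}\label{thm:upper}
For every profile $\psi$ and every $m$ there is a set $D\subset\{1,\dots,m\}$ with the following property. If $T\subset B_2^d$ is compact, $0<\delta,\eta\le1/2$, and
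$$
\gamma_2(T,\psi_\delta)+\sqrt{\log(1/\eta)}\le\delta\sqrt m,
$$
then for every $n$ and every copy $W\subset B_2^n$ of $T$, with probability at least $1-\eta$, both $d_D(x,x')$ and $\phi_D(f_D(x),f_D(x'))$ are within $C\delta$ of $\|x-x'\|_2$ for all $x,x'\in W$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
For every random encoder $f:B_2^n\to\{-1,1\}^m$ there is a profile $\psi$ with the following property. If \eqref{eq:range} holds and $(f,\phi)$ is an oblivious $(\delta,\eta)$-embedding of a compact set $T\subset B_2^d$, then
$$
\gamma_2(T,\psi_\delta)+\sqrt{\log(1/\eta)}\le C\delta\sqrt m .
$$
\end{Theorem}

For $C\ge1$ one has $\psi_{C\delta}\le\psi_\delta\le C\psi_{C\delta}$. Hence Theorem \ref{thm:main} follows from Theorem \ref{thm:lower} and from Theorem \ref{thm:upper} applied with $C\delta$ in place of $\delta$. Applying Theorem \ref{thm:upper} with $\delta/C$ instead, we obtain the optimal number of bits.

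\begin{Corollary}\label{cor:bits}
Let $\mathcal T$ be a nonempty family of compact subsets of $B_2^d$, and let $\delta\le c_0$ and $\eta\le1/100$. Let $m(\mathcal T,\delta,\eta)$ be the least $m$ such that, for every $n$, some $m$-bit pair is an oblivious $(\delta,\eta)$-embedding of each $T\in\mathcal T$. Then
$$
m(\mathcal T,\delta,\eta)\sim\frac1{\delta^2}\Big(\inf_\psi\sup_{T\in\mathcal T}\gamma_2^2(T,\psi_\delta)+\log\frac1\eta\Big),
$$
where the infimum is over all profiles.
\end{Corollary}

Two familiar methods appear as extreme cases. The profile $\sqrt{2r}$ gives the square-root metric that Bilyk and Lacey \cite{BL} associated with one-bit measurements. The profile $\sqrt{1+\log(2/\delta)}\max\{r,\sqrt{\delta r}\}$ gives $\delta^{-2}\ell^2(T)\log(1/\delta)$, which is the cost of a gaussian projection \cite{Gor} followed by rounding. In general the answer cannot be expressed through the localized widths that appear in Theorem \ref{thm:DMS}. Section \ref{sec:example} exhibits two sets whose localized widths are equivalent at every scale, but whose costs differ by an unbounded factor.

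For finite sets, sharp worst-case bounds in related models are known \cite{KOR,JW,AK,IW,DMS}, and the term $\delta^{-2}\log(1/\eta)$ is not new. In spirit, Theorem \ref{thm:main} resembles the reduction of turnstile streaming algorithms to linear sketches \cite{LNW}. The integral condition on $\psi$ also occurs in the theory of embeddings of trees into Hilbert space \cite{Tes}.

Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}. The idea behind Theorem \ref{thm:lower} is as follows. In Section \ref{sec:profile} we measure, along a Brownian path, the number $k$ of bits that an encoder spends at a scale $\sigma$. A displacement of size $s$ in a random direction then changes the likelihood of its output by a factor of about $\exp(ks^2/\sigma^2)$. On the other hand, an inequality of Neeman \cite{Nee} shows that a randomly placed piece of $T$, of diameter below $\sigma$ and width $w$, meets every event of conditional probability $\exp(-cw^2/\sigma^2)$. This replaces the use of the Dvoretzky--Milman theorem in \cite{DMS}. Some point of the piece therefore imitates a displacement of $w/\sqrt k$ towards the query. The main step, in Section \ref{sec:lower}, is to show that the displacements produced at different scales add up. Information bounds for detecting gaussian correlations appear in \cite{HLPS}, and information is summed over scales, in a different setting, in \cite{BZ}.

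\section{An embedding result for a given profile}\label{sec:upper}

We use the following standard facts \cite{Tal}. Up to absolute constants, $\gamma_2$ is monotone under passing to subsets and to $1$-Lipschitz images, is subadditive on products, and on a compact space equals its supremum over finite subsets. An $a$-separated finite space $S$ satisfies $a\sqrt{\log|S|}\lesssim\gamma_2(S)$ and $\gamma_1(S)\lesssim\sqrt{\log|S|}\,\gamma_2(S)$. In the Euclidean metric, $\gamma_2(T)\sim\ell(T)$. Also, the definition of a profile gives
\begin{equation}\label{eq:psilow}
\psi(r)\ge r\sqrt{\log(2/r)},\qquad\text{and hence}\qquad\psi_\delta(r)\gtrsim r .
\end{equation}

We need two probabilistic estimates. The first is \cite[Theorem 3.5]{Dir}.

\begin{Theorem}\label{thm:chain}
Let $\varrho_1,\varrho_2$ be metrics on a finite set $S$, let $t_0\in S$, and assume that
$$
\PP\big(|Z_t-Z_{t'}|>\sqrt v\varrho_2(t,t')+v\varrho_1(t,t')\big)\le2e^{-v}
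$$
for all $t,t'\in S$ and $v>0$. Then for $u\ge1$, with probability at least $1-e^{-u}$,
$$
\sup_t|Z_t-Z_{t_0}|\lesssim\gamma_2(S,\varrho_2)+\gamma_1(S,\varrho_1)+\sqrt u\diam(S,\varrho_2)+u\diam(S,\varrho_1).
$$
\end{Theorem}

The second is Chevet's inequality combined with gaussian concentration (see \cite{Ver}). For $S\subset\rho B_2^n$, fixed weights $V_i\ge0$ and $v\ge1$, with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:chevet}
\sup_{x\in S}\sum_iV_i\inr{g_i,x}^2\lesssim\rho^2\sum_iV_i+\big(\ell^2(S)+\rho^2v\big)\max_iV_i .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{The choice of $D$.} The function $\sqrt2\min\{\psi(r),\sqrt{2r}\}$ is again a profile. At the price of a factor $\sqrt2$ in the hypothesis, we may therefore assume that $\psi\le3$. The numbers $\omega_j=(2^{-j}/\psi(2^{-j}))^2$, $j\ge0$, are nonincreasing and have sum at most $1/\log2$. Put $\mu_0=1$. For $1\le j\le m$, put $\mu_j=\mu_{j-1}/2$ if $\mu_{j-1}\ge2\omega_j$. Otherwise put $\mu_j=\mu_{j-1}$ and include $j$ in $D$. By induction,
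$$
\min\{1,\omega_j\}\le\mu_j\le\mu_{j-1}/2+\omega_j .
$$
Hence $\mu_j\ge\omega_j/2$ and $\sum_j\mu_j\le5$.

Let $\lambda$ be $2^{-|D|}$ times the counting measure on $P_D$. For $j\le m$, the set $K_j\cap[0,1)$ has length $\mu_j$, and each half-open dyadic interval of length $2^{-j}$ has $\lambda$-measure at most $2^{-j}/\mu_j$.

Now fix $\delta,\eta$ and a copy $W$, and put $u=\log(4/\eta)$. Since $\psi\le3$, we have $\gamma:=\gamma_2(W,\psi_\delta)\lesssim\delta\sqrt m$ and $u\lesssim\delta^2m$. Define $j_0\le m$ by $\delta\le2^{-j_0}<2\delta$, and put $\mu=\mu_{j_0}\ge\delta$. For every $r\in[\delta,2]$ there is $j\le j_0$ with $r/2\le2^{-j}\le2r$, and any such $j$ satisfies
\begin{equation}\label{eq:mu}
r^2/\mu_j\lesssim\psi(r)^2 .
\end{equation}
Let $W_\delta$ be a maximal $\delta$-separated subset of $W$, and put $W^z=(W-z)\cap\delta B_2^n$. By \eqref{eq:mu}, $r\lesssim\sqrt\mu\,\psi_\delta(r)$ for $r\le2\delta$. Therefore
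\begin{equation}\label{eq:net}
\log|W_\delta|\lesssim m\mu,\qquad \ell^2(W^z)\lesssim\delta^2m\mu\quad(z\in W_\delta).
\end{equation}

\emph{The net.} Write $Q_i=q\circ u_i$. Since $\lambda$ is periodic with mass one per period,
$$
\E_\tau|Q_i(x)-Q_i(x')|=|\inr{g_i,x-x'}| .
$$
Thus $\E d_D(x,x')=\|x-x'\|_2$. If $r=\|x-x'\|_2\ge\delta$ and $j$ is as in \eqref{eq:mu}, then $|Q_i(x)-Q_i(x')|\le(|\inr{g_i,x-x'}|+4r)/\mu_j$. Consequently, for integers $p\ge2$,
$$
\E|Q_i(x)-Q_i(x')|^p\le C^pp!\,\frac{r^p}{\mu_j^{p-1}}\le (C')^pp!\,\psi(r)^2\Big(\frac{\psi(r)}{\sqrt\mu}\Big)^{p-2}.
$$
Let $\varrho$ be the sum of the two $\psi_\delta$-distances on $W_\delta\times W_\delta$. By Bernstein's inequality, the process $d_D(x,x')-\|x-x'\|_2$ satisfies the assumption of Theorem \ref{thm:chain} with $\varrho_2=C\varrho/\sqrt m$ and $\varrho_1=C\varrho/(m\sqrt\mu)$. It vanishes on the diagonal. So, with probability at least $1-e^{-u}$, its absolute value on $W_\delta\times W_\delta$ is at most
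\begin{equation}\label{eq:onnet}
C\Big(\frac{\gamma+\sqrt u}{\sqrt m}+\frac{\gamma\sqrt{\log|W_\delta|}+u}{m\sqrt\mu}\Big)\lesssim\delta .
\end{equation}

\emph{Oscillations.} The function $N=\sum_{0\le j<j_0}\IND_{K_j}$ counts the digits written in rounds $1,\dots,j_0$. It is constant on dyadic intervals of length $2^{-j_0}$, and $N\le j_0\le5/\mu$. The measure $d\lambda'=d\lambda+N(a)\,da$ has mass at most $6$ per period, and at most $6\cdot2^{-j_0}/\mu$ on each of these intervals. Hence the periodic function
$$
V(\theta)=\int\frac{\delta}{\delta^2+(a-\theta)^2}\,d\lambda'(a)
$$
satisfies $\int_0^1V\le6\pi$ and $V\lesssim1/\mu$. Moreover, for all real $\theta,h$,
\begin{equation}\label{eq:poisson}
\lambda'\big([\theta-|h|-2\delta,\theta+|h|+2\delta]\big)\le9V(\theta)\big(\delta+h^2/\delta\big).
\end{equation}
Fix $z\in W_\delta$. The fractional parts of the $u_i(z)$ are uniform and independent of $(g_i)_i$. So the variables $V_i=V(u_i(z))$ are independent of each other and of $(g_i)_i$. Put $v=u+\log|W_\delta|\lesssim m\mu$. By Bernstein's inequality, \eqref{eq:chevet} and \eqref{eq:net}, with probability at least $1-2e^{-v}$,
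$$
\sum_iV_i\lesssim m\qquad\text{and}\qquad\sup_{x\in W^z}\sum_iV_i\inr{g_i,x}^2\lesssim\delta^2m .
$$
Take a union bound over $z$. For $x\in W$ choose $z\in W_\delta$ within distance $\delta$, and let $I_i(x)$ be the dyadic interval of length $2^{-j_0}$ that contains $u_i(x)$. Applying \eqref{eq:poisson} with $\theta=u_i(z)$ and $h=\inr{g_i,x-z}$ gives
\begin{equation}\label{eq:osc}
\sum_i\Big(|Q_i(x)-Q_i(z)|+\lambda(I_i(x))+\delta N(u_i(x))\Big)\lesssim\delta m .
\end{equation}
Together with \eqref{eq:onnet}, this proves the claim for $d_D$.

\emph{Labels.} By \eqref{eq:psilow}, $\ell(W)\lesssim\sqrt m$. Thus \eqref{eq:chevet} shows that, with probability at least $1-e^{-u}$, round $0$ takes $O(m)$ bits for every $x\in W$. By \eqref{eq:osc}, so do rounds $1,\dots,j_0$ together. If $C_0$ is large enough, all of these rounds fit into $f_D(x)$.

If $u_i(x)\notin K_{j_0}$, the recorded digits confine $u_i(x)$ to a dyadic interval disjoint from $P_D$, and $Q_i(x)$ is decoded exactly. Otherwise the decoding error is at most $\lambda(I_i(x))$. By \eqref{eq:osc}, $\phi_D$ differs from $d_D$ by $O(\delta)$. The total probability of failure is at most $4e^{-u}=\eta$.
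\end{proof}

\section{The profile of an encoder}\label{sec:profile}

In this section $f:\R^n\to\{-1,1\}^m$ is a random map. We write $\Gamma$ for the standard gaussian measure on $\R^n$, $Z$ for an auxiliary vector with law $\Gamma$, and $\Phi$ for the normal distribution function. Put $\eps_l=\eps_0^{4^l}$, where $\eps_0$ is a sufficiently small absolute constant. Until $\eps_0$ is fixed in Section \ref{sec:end}, no constant $c,C$ depends on it.

The next lemma is a form of Wang's Harnack inequality \cite{Wan}. Its proof is recalled in Appendix \ref{app}.

\begin{Lemma}\label{lem:lip}
If $F:\R^n\to[0,1]$ is not almost everywhere zero and $v>0$, then $u\mapsto\sqrt{-\log\E F(u+\sqrt vZ)}$ is $(2v)^{-1/2}$-Lipschitz.
\end{Lemma}

\subsection{The construction}

For $0\le v\le1$, let $U_v$ be the position at time $1-v$ of a standard Brownian motion in $\R^n$ that is independent of $f$. Put $X=U_0$, and for $v>0$ set
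$$
p_v(i|u)=\PP_Z\big(f(u+\sqrt vZ)=i\big),\qquad h_v=-\log p_v(f(X)|U_v),\qquad H(v)=\E h_v .
$$
Then $H(v)$ is the conditional entropy of $f(X)$ given $U_v$ and $f$. It is nondecreasing and takes values in $[0,m]$. Summing over the values of $f(X)$ shows that, for each realization of $f$,
\begin{equation}\label{eq:lr}
\E\exp(h_v-h_{v'})\le1\qquad(v\le v').
\end{equation}

For each $l\ge0$, consider the numbers $\sigma^2=4^{-i}\eps_l$, $i\ge0$, for which $\sigma\ge100\eps_l$. There are at least $c\log(1/\eps_l)$ of them, and the intervals $(\sigma^2/2,2\sigma^2)$ are disjoint as $i$ and $l$ vary. Let $\sigma_l$ minimize $H(2\sigma^2)-H(\sigma^2/2)$ among them, and let $\Delta_l$ be the minimum. Thus
$$
100\eps_l\le\sigma_l\le\sqrt{\eps_l},\qquad\sum_l\Delta_l\log(1/\eps_l)\lesssim m .
$$
Define $k_l=\sup_{j\ge0}16^{-(l-j)_+}\big(100\Delta_j+m\eps_j^{1/8}\big)$. Since $\log(1/\eps_l)=4^l\log(1/\eps_0)$, we get
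\begin{equation}\label{eq:k}
k_l\ge100\Delta_l+m\eps_l^{1/8},\qquad \frac{k_l}{16}\le k_{l+1}\le k_l\le m,\qquad\sum_lk_l\log(1/\eps_l)\lesssim m .
\end{equation}
The \emph{profile of $f$} is
$$
\psi(r)=C\sqrt m\,\max\Big\{\frac r{\sqrt{k_0}},\ \sup_{l\ge1}\frac{\min\{r,\eps_l\}}{\sqrt{k_l}}\Big\}.
$$
By \eqref{eq:k}, $\psi(r)$ lies between $Cr\sqrt{m/k_l}$ and four times this number when $\eps_{l+1}<r\le\eps_l$. The same holds with $l=0$ when $r>\eps_0$. Hence $\psi$ is indeed a profile if $C$ is large enough.

From now on, $\delta$ is sufficiently small in terms of $\eps_0$, and $\delta^2m\ge1$. Let $L$ be the largest integer with $\eps_L\ge\delta^{1/4}$. Then $L\le\log\log(1/\delta)$ and $\eps_{L+2}<\delta\le\eps_{L+1}$. The \emph{level} of $r\in(0,\eps_0]$ is $l(r)=\max\{l\le L:r\le\eps_l\}$. For $0<r'\le r\le\eps_0$ we have $4^{l(r')-l(r)}\le4\sqrt{r/r'}$, and so
\begin{equation}\label{eq:psi}
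\psi_\delta(r)\sim r\sqrt{m/k_{l(r)}},\qquad\frac{r'}r\le\frac{\psi_\delta(r')}{\psi_\delta(r)}\lesssim\sqrt{\frac{r'}r}.
\end{equation}

\subsection{Small displacements}

For $l\le L$ write $h^+=h_{2\sigma_l^2}$ and $h^-=h_{\sigma_l^2/2}$. For each realization of $f$, define
$$
\mathcal G_l=\big\{x:\ \PP(h^+-h^-\le k_l,\ h^+\le100m\mid X=x)\ge1/2\big\}.
$$
By \eqref{eq:lr} and \eqref{eq:k}, $\E(h^+-h^-)_+\le\Delta_l+1\le k_l/100$. Markov's inequality, with the probability taken over both $f$ and the path, gives
\begin{equation}\label{eq:good}
\PP(X\notin\mathcal G_l)\le0.04 .
\end{equation}
For the rest of this section the realization of $f$ is fixed.

\begin{Lemma}\label{lem:conc}
If $l\le L$ and $0<v\le2\sigma_l^2$, then $\PP(X\in\mathcal G_l,\ h_v-h^->3k_l)\le5e^{-\delta m}$.
\end{Lemma}

\begin{proof}
Given $X=x$, the vector $U_{v'}$ is gaussian with covariance at most $v'I$. By Lemma \ref{lem:lip}, each of $\sqrt{h^\pm}$ deviates from its conditional mean by more than $t$ with probability at most $2e^{-t^2}$. So if $x\in\mathcal G_l$, there are numbers $a_\pm\ge0$ within $2$ of these means such that $a_+^2-a_-^2\le k_l$ and $a_+\le10\sqrt m$.

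Put $t=2+\sqrt{\delta m}$. With conditional probability at least $1-4e^{-\delta m}$, we have $\sqrt{h^+}\le a_++t$ and $\sqrt{h^-}\ge\min\{a_-,a_+\}-t$. In that case
$$
h^+-h^-\le k_l+40t\sqrt m+t^2\le2k_l,
$$
because $k_l\ge m\delta^{1/32}$. Finally, $\PP(h_v>h^++k_l)\le e^{-k_l}\le e^{-\delta m}$ by \eqref{eq:lr}.
\end{proof}

Fix a test $\chi:\{-1,1\}^m\times\R^n\to\{0,1\}$, and put $F(x,y)=\chi(f(x),y)$. For a Borel set $\mathcal C\subset\R^n$ and $w=(a,s)\in\R^2$ with $|w|\le1$, define
$$
K^{\mathcal C}_w(u,y)=\E_Z\big[\IND_{\mathcal C}(x)F(x,y)\big],\qquad\text{where }x=au+sy+\sqrt{1-|w|^2}\,Z .
$$
Expectations of such functions are taken at a pair $(U,Y)$ of independent standard gaussian vectors. The next lemma bounds the effect of rotating $w$. Note that $Y$ enters both the test and the point being encoded.

\begin{Lemma}\label{lem:shift}
Let $l\le L$ and $\mathcal C\subset\mathcal G_l$. Assume that $|w|=|w'|$, $|w-w'|\le6\delta$ and $0.9\sigma_l^2\le1-|w|^2\le1.1\sigma_l^2$. If $u\ge0$ and $\Lambda\ge u+60k_l|w-w'|^2/\sigma_l^2$, then
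$$
\E\big(K_w^{\mathcal C}-e^\Lambda K_{w'}^{\mathcal C}\big)_+\le2e^{-u}\Gamma(\mathcal C)+6e^{-\delta m}.
$$
\end{Lemma}

\begin{proof}
We may assume that $w\ne w'$. Drop the index $l$, and put
$$
\theta^2=|w-w'|^2/2,\qquad v_1=1-|w|^2,\qquad v=v_1+\theta^2\le2\sigma^2,\qquad v_0=\sigma^2/2 .
$$
Define $\tilde p_v(i|u)$ like $p_v(i|u)$, with the additional requirement that $u+\sqrt vZ\in\mathcal C$. Let $V=aU+sY$ and $V'=a'U+s'Y$. Whatever the test is,
$$
\big(K^{\mathcal C}_w-e^\Lambda K^{\mathcal C}_{w'}\big)_+\le\sum_i\big(\tilde p_{v_1}(i|V)-e^\Lambda\tilde p_{v_1}(i|V')\big)_+ .
$$
The right side depends only on $(V,V')$. Comparing covariances, we may replace this pair by $(U_v+\theta\xi,U_v+\theta\xi')$, where $\xi,\xi'$ are independent standard gaussian vectors.

Condition on $U_v$, fix $i$ with $\pi_i:=e^{3k}p_v(i|U_v)>0$, and set
$$
G_i(\xi)=\pi_i^{-1}\,\E_Z\big[\tilde p_{v_0}(i|z)\IND_{\{p_{v_0}(i|z)\le\pi_i\}}\big],\qquad z=U_v+\theta\xi+\sqrt{v_1-v_0}\,Z .
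$$
Then $\tilde p_{v_1}(i|V')\ge\pi_iG_i(\xi')$. The differences $\tilde p_{v_1}(i|V)-\pi_iG_i(\xi)$ are nonnegative, and their sum has total expectation
$$
\PP(X\in\mathcal C,\ h_v-h^->3k)\le5e^{-\delta m}.
$$
The indices with $\E_\xi G_i\le e^{-4k}$ contribute at most $e^{-k}\le e^{-\delta m}$ to $\sum_i\pi_i\E_\xi G_i$.

Consider any other index. By Lemma \ref{lem:lip}, $\sqrt{-\log G_i}$ is $\alpha$-Lipschitz, where $\alpha^2=1.25\,\theta^2/\sigma^2\le1/8$. Write this function as $b+\alpha\Theta$, where $b$ is its mean. Gaussian concentration gives $\E e^{t\Theta}\le e^{t^2/2}$, and hence $\E\Theta^2\le1$ and $\E e^{2\alpha^2\Theta^2}\le\sqrt2$. Using also the inequalities of Jensen and Cauchy--Schwarz, we obtain, for $p=1,2$,
$$
\E G_i^p\le e^{-pb^2+2p^2\alpha^2b^2},\qquad\E G_i\ge e^{-b^2-\alpha^2},\qquad\E G_i^{-1}\le2^{1/4}e^{b^2+4\alpha^2b^2}.
$$
The case $p=1$ gives $b^2\le8k$, so that $12\alpha^2b^2\le\Lambda-u$. Since $(x-e^\Lambda y)_+\le e^{-\Lambda}x^2/y$ for $x,y>0$,
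$$
\E\big(G_i(\xi)-e^\Lambda G_i(\xi')\big)_+\le2e^{-\Lambda+12\alpha^2b^2}\E G_i\le2e^{-u}\E G_i .
$$
It remains to note that $\sum_i\pi_i\E_\xi G_i\le\PP(X\in\mathcal C\mid U_v)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The core of the proof is a statement about testing for correlation. We call $(X,Y)$ \emph{$s$-correlated} if $Y$ is standard gaussian and $X=sY+\sqrt{1-s^2}Z$. Below, $G$ is a standard gaussian matrix with $n$ rows, independent of $Y$.

\begin{Theorem}\label{thm:test}
Let $(f,\chi)$ be a random encoder and test, independent of all the gaussian variables. Let $\psi$ be the profile of $f$, and put $F(x,y)=\chi(f(x),y)$. Let $W$ be a finite set of unit vectors of diameter at most $\eps_0$. Assume that $\delta$ is small enough in terms of $\eps_0$, that $\delta^2m\ge\max\{1,\ell^2(W)\}$, and that
\begin{description}
\item{$(a)$} $\PP(F(X,Y)=1)\ge0.9$ for a $3\delta$-correlated pair $(X,Y)$;
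\item{$(b)$} the event $\mathcal A=\{F(Gt,Y)=0\text{ for all }t\in W\}$ has probability at least $0.9$.
\end{description}
Then $\gamma_2(W,\psi_\delta)\le C\delta\sqrt m$.
\end{Theorem}

Its proof relies on two known results. The first is Talagrand's description of $\gamma_2$ by organized trees \cite[Section 3.1]{Tal}, in which we keep one point of each leaf and discard the nodes that have a single child.

\begin{Theorem}\label{thm:tree}
For every finite metric space $S$ there is a finite rooted tree of subsets of $S$ with the following properties. The leaves are singletons. Every other node $A$ is the disjoint union of its $\deg A\ge2$ children, and these are at mutual distance at least $c\diam A$. A node $i$ generations below $A$ has diameter at most $C4^{-i}\diam A$. Finally, for every leaf $t$, summing over the nodes that are not leaves,
$$
\sum_{A\ni t}\diam(A)\sqrt{\log\deg A}\ge c\gamma_2(S).
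$$
\end{Theorem}

The second is Neeman's extension of Borell's noise stability inequality \cite[Theorem 1.4]{Nee}.

\begin{Theorem}\label{thm:neeman}
Let $v_1,\dots,v_N$ be unit vectors with nonnegative inner products, and let $S_1,\dots,S_N\subset\R^n$ be Borel sets. Then
$$
\PP(Gv_i\in S_i\text{ for all }i)\le\PP\big(\inr{g,v_i}\le\Phi^{-1}(\Gamma(S_i))\text{ for all }i\big).
$$
\end{Theorem}

\begin{Corollary}\label{cor:hit}
Let $v_i,S_i$ be as above, and let $\theta_i$ be reals with $\E\max_i(\inr{g,v_i}-\theta_i)\ge0$. Let $\nu$ be the law of the first maximizing index, and let $u\ge1$. If
$$
I=\{i:\Gamma(S_i)\ge\Phi(6\sqrt u-\theta_i)\}
$$
satisfies $\nu(I)\ge e^{-u}$, then $\PP(Gv_i\notin S_i\text{ for all }i)\le e^{-2u}$.
\end{Corollary}

\begin{proof}
Let $M_I$ be the maximum over $i\in I$. By gaussian concentration, the full maximum is below $-2\sqrt u$ with probability at most $e^{-2u}$. Hence
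$$
\PP(M_I\ge-2\sqrt u)\ge e^{-u}-e^{-2u}\ge e^{-2u}.
$$
Concentration of $M_I$ now gives first $\E M_I\ge-4\sqrt u$, and then $\PP(M_I\le-6\sqrt u)\le e^{-2u}$. Apply Theorem \ref{thm:neeman} to the complements of the sets $S_i$, $i\in I$.
\end{proof}

\subsection{The tree}

Assume, for a contradiction, that $\gamma_2(W,\psi_\delta)$ exceeds a sufficiently large multiple of $\delta\sqrt m$. Apply Theorem \ref{thm:tree} to $W$ with the $\psi_\delta$-metric, and let $r(A)$ be the Euclidean diameter of a node $A$. By \eqref{eq:psi}, the children of $A$ are at Euclidean distance at least $cr(A)$, and $r(A')\le C4^{-i}r(A)$ when $A'$ is $i$ generations below $A$. The level of $A$ is $l(r(A))$, and leaves have level $\infty$.

We first thin out the tree. Colour each leaf even or odd, according to which levels carry at least half of its sum in Theorem \ref{thm:tree}. Going upwards, let each node keep the larger colour class of its children and inherit that colour. Let $\mathcal P$ be the set of levels in $\{0,\dots,L\}$ whose parity is the colour of the root. From now on, degrees and leaves refer to the thinned tree, while the numbers $r(A)$ and the levels are unchanged.

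Thinning reduces each $\sqrt{\log\deg A}$ by at most $1$. It therefore reduces each sum by at most $C\psi(\eps_0)\lesssim1$. For a leaf $t$ and $l\in\mathcal P$, put
$$
b_l(t)=\frac{c_*}{\sqrt{k_l}}\sum_{A\ni t,\ A\text{ of level }l}r(A)\sqrt{\log\deg A},
$$
and put $b_l(t)=0$ for $l\notin\mathcal P$. The absolute constant $c_*$ is chosen in \eqref{eq:SF}. By \eqref{eq:psi} and our assumption, $\sum_lb_l(t)\ge7\delta$ for every leaf. Define
$$
R_l=\delta^2m\,\eps_l^{-3/4}\quad(l\ge0),\qquad\beta_l(t)=\Big(b_l(t)-\sigma_l\sqrt{R_l/k_l}\Big)_+\quad(l\le L).
$$
The subtracted term is at most $\delta\eps_l^{1/16}$. Hence
\begin{equation}\label{eq:beta}
\sum_{l\le L}\beta_l(t)\ge6\delta\qquad\text{for every leaf }t .
\end{equation}
The number $\beta_l(t)$ is the displacement that level $l$ will contribute.

Call a node an \emph{entry} if it is the root, or if its level exceeds that of its parent. The \emph{exits} of an entry $A$ are its maximal proper descendants that are entries. If $A$ has level $l$, then $b_l$ and $\beta_l$ are constant on the leaves below each exit.

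\subsection{Adding the displacements}

Enlarge the space that contains $W$ by orthonormal vectors $e_0,\dots,e_L$ orthogonal to $W$, and add the corresponding columns to $G$. For $J\subset\{0,\dots,L\}$, let $\mathcal C_J$ be the set of points that belong to $\mathcal G_l$ exactly when $l\in J$. These sets partition $\R^n$. We write $K_w^J$ for $K_w^{\mathcal C_J}$, and we put $\sigma_\infty=0$, $e_\infty=0$ and $R_\infty=\infty$.

\begin{Definition}
Let $A$ be an entry of level $l$. For a leaf $t$ below $A$, set
$$
s(t,J)=\min\Big\{3\delta,\sum_{i\in J,\ i\ge l}\beta_i(t)\Big\}.
$$
A \emph{witness} for $A$ consists of a rank $j\in\mathcal P\cup\{\infty\}$ with $j\ge l$, a leaf $t_A$ below $A$, a probability measure $\mu$ on the leaves below $A$, and numbers $a(t,J)\ge0$ for $t$ in the support of $\mu$. These data do not depend on the realization of $(f,\chi)$, and they satisfy two conditions.
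\begin{description}
\item{$(W1)$} On the support of $\mu$,
$$
\sigma_j^2\le1-a(t,\emptyset)^2\le1.1\sigma_j^2,\qquad0\le a(t,\emptyset)^2-a(t,J)^2\le s(t,J)^2,
$$
and $s(t,J)=0$ if $j=\infty$.
\item{$(W2)$} Put $c_A=\sqrt{1-\sigma_j^2}\,t_A+\sigma_je_j$ and $p_A=\sum_t\mu(t)\sum_JK^J_{(a(t,J),s(t,J))}$. For every realization of $(f,\chi)$,
$$
\PP\big(\mathcal A\cap\{p_A(Gc_A,Y)>e^{-R_j}\}\big)\le e^{-R_j}.
$$
\end{description}
\end{Definition}

Condition $(W2)$ says the following. If a point displaced towards $Y$ has even an exponentially small chance of being accepted, then, outside an event of small probability, some undisplaced point of $GW$ is accepted.

Different classes $J$ use different displacements, so $p_A$ may exceed $1$. The next lemma shows that the excess is negligible.

\begin{Lemma}\label{lem:bounded}
If $p$ has the form in $(W2)$ and its coefficients satisfy $(W1)$, then
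$$
\E(p-1)_+\le\delta^{1/3}\qquad\text{and}\qquad\E(p-e^{R_i})_+\le e^{-R_{i+2}}\quad\text{for all }i\le L .
$$
\end{Lemma}

\begin{proof}
If the rank $j$ is infinite, then $p=F\le1$. Assume that $j$ is finite. Let $\bar K^J_w$ be defined like $K_w^J$, but with $F\equiv1$. Let $\alpha_k$ be the squared norm of the Hermite component of degree $k$ of $\IND_{\mathcal C_J}$. Then $\E\bar K^J_w\bar K^J_{w'}=\sum_k\alpha_k\inr{w,w'}^k$, and so
$$
\E(\bar K^J_w-\bar K^J_{w'})^2=\sum_k\alpha_k\|w^{\otimes k}-w'^{\otimes k}\|_2^2 .
$$
Take $w=(a(t,J),s(t,J))$ and $w'=(a(t,\emptyset),0)$. Then $|w-w'|\le6\delta$ and $|w|^2,|w'|^2\le1-\sigma_j^2/2$. Hence
$$
\|w^{\otimes k}-w'^{\otimes k}\|_2\le6\delta k(1-\sigma_j^2/2)^{(k-1)/2}\lesssim\delta/\sigma_j^2\le\sqrt\delta .
$$
Since $\sum_J\bar K^J_{w'}=1$, it follows that $\E(p-1)_+\lesssim2^L\sqrt\delta$. This gives the first claim.

If $R_i\ge L+1$, the second claim follows from $p\le2^{L+1}$. Otherwise it follows from the first claim, because
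$$
R_{i+2}\le R_i^{16}\le(L+1)^{16}\le\tfrac13\log(1/\delta). \qedhere
$$
\end{proof}

\begin{Lemma}\label{lem:witness}
Every entry has a witness.
\end{Lemma}

\begin{proof}
We use induction from the leaves. For a leaf, take rank $\infty$ and $a=1$. Then $p_A=F$, and $(W2)$ holds by the definition of $\mathcal A$.

Let $A$ have level $l\le L$. If $\beta_l$ vanishes on some exit, then a witness for that exit is a witness for $A$. Otherwise $l\in\mathcal P$, and the witnesses of all exits $B$ have rank at least $l+2$. We construct a witness of rank $l$, with an arbitrary leaf $t_A$. Write
$$
\eps=\eps_l,\quad\sigma=\sigma_l,\quad k=k_l,\quad R=R_l,\quad R'=R_{l+2}=\delta^2m\eps^{-12}.
$$

\emph{Step 1: the geometry of the exits.} Each $c_B$ is a unit vector orthogonal to $e_l$. It equals $t_B$ if $l=L$, and it is always within $2\eps_{l+1}^2$ of $t_B$. Hence $\|c_B-t_A\|_2\le2\eps$. Decompose
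$$
c_B=\rho_Bc_A+\kappa_Bv_B,\qquad\kappa_B=\sqrt{1-\rho_B^2},
$$
where $v_B$ is a unit vector orthogonal to $c_A$. Since $\rho_B=\sqrt{1-\sigma^2}\inr{c_B,t_A}$, we have $\sigma^2\le\kappa_B^2\le\sigma^2+4\eps^2$. Moreover,
$$
\inr{c_B,c_{B'}}\ge1-8\eps^2\ge1-\sigma^2\ge\rho_B\rho_{B'},
$$
so the vectors $v_B$ have nonnegative inner products.

Put $x=c_B-c_{B'}$. As $x$ is orthogonal to $c_B+c_{B'}$, we get $|\rho_B-\rho_{B'}|\le2\eps\|x\|_2$, and thus $|\kappa_B-\kappa_{B'}|\le2\eps\|x\|_2/\sigma$. The identity
$$
\|x\|_2^2=(\rho_B-\rho_{B'})^2+(\kappa_B-\kappa_{B'})^2+\kappa_B\kappa_{B'}\|v_B-v_{B'}\|_2^2
$$
then gives $2\sigma\|v_B-v_{B'}\|_2\ge\|x\|_2$. If $B\ne B'$ have last common ancestor $A'$, then $\|x\|_2\gtrsim r(A')$, because $r(A')>\eps_{l+1}$ when $l<L$.

Attach an independent standard gaussian variable to each edge of the tree, and multiply it by $r(A')$, where $A'$ is the upper end of the edge. Let $\Xi_B$ be the sum along the path from $A$ to $B$. The geometric decay of $r$ and the preceding estimate give
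$$
\E(\Xi_B-\Xi_{B'})^2\lesssim\sigma^2\|v_B-v_{B'}\|_2^2 .
$$
Following the largest variable at each node shows that $\E\max_B\big(\Xi_B-c\sqrt k\,b_l(B)/c_*\big)\ge0$. We now apply the Sudakov--Fernique inequality for processes with equal means (see \cite{Cha}). For a small enough absolute constant $c_*$, it yields
\begin{equation}\label{eq:SF}
\E\max_B\big(\inr{g,v_B}-\theta_B\big)\ge0,\qquad\theta_B:=\frac{16\sqrt k\,b_l(B)}\sigma=\frac{16\sqrt k\,\beta_l(B)}\sigma+16\sqrt R .
\end{equation}
Let $\nu$ be the law of the first maximizer.

\emph{Step 2: the new witness.} Set $\mu=\sum_B\nu(B)\mu_B$. For $t$ in the support of $\mu_B$, let $a,s$ be the coefficients of the witness for $B$ at $(t,J)$, and let $\hat s\ge s$ be the displacement prescribed for $A$. Define the new coefficient $\hat a\ge0$ by
$$
\hat a^2+\hat s^2=\rho_B^2a^2+s^2 .
$$
Indicating the case $J=\emptyset$ by a subscript, we have $\hat a_\emptyset=\rho_Ba_\emptyset$ and
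$$
\hat a_\emptyset^2-\hat a^2=\rho_B^2(a_\emptyset^2-a^2)+\hat s^2-s^2\in[0,\hat s^2].
$$
Together with the bounds on $\kappa_B$, this proves $(W1)$.

Put $w=(\hat a,\hat s)$ and $w'=(\rho_Ba,s)$, and define
$$
\hat q_B=\sum_t\mu_B(t)\sum_JK_w^J,\qquad q_B=\sum_t\mu_B(t)\sum_JK^J_{w'} .
$$
Then $p_A=\sum_B\nu(B)\hat q_B$ and $q_B(u,y)=\E_Zp_B(\rho_Bu+\kappa_BZ,y)$.

If $l\notin J$, then $w=w'$. If $l\in J$, then $\mathcal C_J\subset\mathcal G_l$ and $|w-w'|^2\le2(\hat s-s)^2$, and $(W1)$ shows that Lemma \ref{lem:shift} applies. Put
$$
\Lambda_B=3R+120k\min\{\beta_l(B),3\delta\}^2/\sigma^2 ,
$$
and note that $\Lambda_B\le3R+\delta^2m\eps^{-2}\le R'-3R$. Summing over $J$ gives
\begin{equation}\label{eq:rotate}
\E\big(\hat q_B-e^{\Lambda_B}q_B\big)_+\le2e^{-3R}+6\cdot2^{L+1}e^{-\delta m}\le3e^{-3R}.
\end{equation}
The last step uses $R\le\delta^{3/2}m$ and $\delta m\ge1/\delta$.

\emph{Step 3: proof of $(W2)$.} Fix $(f,\chi)$ and put $U=Gc_A$. The family $(Gv_B)_B$ is independent of $(U,Y)$. Define, in terms of $(U,Y)$,
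$$
S_B=\{z:p_B(\rho_BU+\kappa_Bz,Y)>e^{-R'}\},\qquad I=\{B:\Gamma(S_B)\ge e^{-4R-\Lambda_B}\}.
$$
By Lemma \ref{lem:bounded}, $q_B\le e^R\Gamma(S_B)+\xi_B$, where $\xi_B\ge0$ and $\E\xi_B\le2e^{-R'}$. Therefore
$$
\hat q_B\le\begin{cases}(\hat q_B-e^{\Lambda_B}q_B)_++e^{-3R}+e^{\Lambda_B}\xi_B&\text{if }B\notin I,\\ e^R+(\hat q_B-e^R)_+&\text{if }B\in I.\end{cases}
$$
Average with respect to $\nu$, and use \eqref{eq:rotate} and Lemma \ref{lem:bounded}. This gives $\E\big[p_A\IND_{\{\nu(I)<e^{-4R}\}}\big]\le8e^{-3R}$, and hence
\begin{equation}\label{eq:fewI}
\PP\big(p_A>e^{-R},\ \nu(I)<e^{-4R}\big)\le8e^{-2R}.
\end{equation}

By \eqref{eq:SF},
$$
\sqrt{2(4R+\Lambda_B)}\le4\sqrt R+16\sqrt k\,\beta_l(B)/\sigma=\theta_B-12\sqrt R .
$$
So every $B\in I$ satisfies $\Gamma(S_B)\ge\Phi(12\sqrt R-\theta_B)$. On the event $\{\nu(I)\ge e^{-4R}\}$, apply Corollary \ref{cor:hit} conditionally on $(U,Y)$, with $u=4R$. With conditional probability at least $1-e^{-8R}$, some exit satisfies $Gv_B\in S_B$, that is, $p_B(Gc_B,Y)>e^{-R'}$.

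For a fixed $B$, the intersection of the last event with $\mathcal A$ has probability at most $e^{-R'}$ by induction. It has probability zero if $l=L$, since all exits are then leaves. If $l<L$, the points $t_B$ are $c\eps_{l+1}$-separated. By Sudakov's inequality, their number is at most
$$
\exp\big(C\ell^2(W)\eps^{-8}\big)\le e^{R'/2}.
$$
Together with \eqref{eq:fewI}, this bounds the probability in $(W2)$ by $8e^{-2R}+e^{-8R}+e^{-R'/2}\le e^{-R}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Take a witness for the root $A$, put $p=p_A(Gc_A,Y)$, and now average over $(f,\chi)$ as well. The mean of $K^J_{(a,s)}$ is $\PP(X\in\mathcal C_J,\ F(X,Y)=1)$ for an $s$-correlated pair.

Fix a leaf $t$. By \eqref{eq:good} and Markov's inequality, with probability at least $0.92$ the levels $l$ with $X\in\mathcal G_l$ carry at least half of the sum in \eqref{eq:beta}. In that case $X$ belongs to a class $\mathcal C_J$ with $s(t,J)=3\delta$. Keeping only these classes and using $(a)$, we get $\E p\ge0.82$.

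On the other hand, $p\le e^{-R_0}+\IND_{\{p>e^{-R_0}\}}+(p-1)_+$. By $(b)$, $(W2)$ and Lemma \ref{lem:bounded},
$$
\E p\le0.1+2e^{-R_0}+\delta^{1/3}<0.82,
$$
which is a contradiction.
\end{proof}

\subsection{From embeddings to tests}\label{sec:end}

Let $(f,\phi)$ be as in Theorem \ref{thm:lower}. Write $\bar x=x/\|x\|_2$, with $\bar0=0$, and consider the encoder $x\mapsto f(\bar x)$ with the test
$$
F(x,y)=\IND\{\phi(f(\bar x),f(\bar y))\le\sqrt2-1.05\,\delta\}.
$$
Put $\kappa=\eps_0/4$ and $\iota(t)=(\kappa t,\sqrt{1-\kappa^2\|t\|_2^2})\in S^d$. This map multiplies distances by factors between $\kappa$ and $2\kappa$, so $\iota(T)$ has diameter at most $\eps_0$.

By \eqref{eq:range} and standard gaussian estimates, each of the following statements holds with probability at least $1-\eta$.
\begin{itemize}
\item A $3\delta$-correlated pair satisfies $\inr{\bar X,\bar Y}\ge2.99\,\delta$, and hence $\|\bar X-\bar Y\|_2\le\sqrt2-2.1\,\delta$.
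\item The singular values of $G/\sqrt n$ on $\R^{d+1}$ lie in $[0.9,1.1]$, and the projection of $\bar Y$ onto $G\R^{d+1}$ has norm at most $0.01\,\delta$. In this case $t\mapsto\overline{G\iota(t)}$ is $1$-Lipschitz, and its image is at distance at least $\sqrt2-0.02\,\delta$ from $\bar Y$.
\end{itemize}
Every two-point set is a copy of $T$. Thus conditions $(a)$ and $(b)$ of Theorem \ref{thm:test} hold, with $1-2\eta$ in place of $0.9$, for every finite $W\subset\iota(T)$.

\emph{The confidence term.} For a fixed realization, let $\mathcal X_i=\{x:f(\bar x)=i\}$, and let $\mathcal Y_i$ be the set of $y$ for which the string $i$ is accepted. With $s=3\delta$, hypercontractivity and the Cauchy--Schwarz inequality give
$$
\PP(F(X,Y)=1)\le\sum_i\Gamma(\mathcal X_i)^{1-s^2}\Gamma(\mathcal Y_i)^{1/2}\le2^{s^2m}\Big(\sum_i\Gamma(\mathcal X_i)\Gamma(\mathcal Y_i)\Big)^{1/2}.
$$
The last sum is the probability of accepting an independent pair. Averaging over the realization, we get $1-2\eta\le2^{9\delta^2m}\sqrt{2\eta}$. Hence $\log(1/\eta)\lesssim\delta^2m$.

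\emph{The main term.} Pad the encoder to $m_1=Cm$ bits, so that $\delta^2m_1\ge1$, and let $\psi$ be its profile. This profile does not depend on $T,\delta,\eta$ or $\phi$. Let $W\subset\iota(T)$ be finite.

We claim that $\ell^2(W)\le\delta^2m_1$. If not, pad the encoder further to $\lceil\ell^2(W)/\delta^2\rceil$ bits, and let $\psi'$ be the resulting profile. Then \eqref{eq:psilow} and Theorem \ref{thm:test} give
$$
\ell(W)\sqrt{\log(2/\eps_0)}\lesssim\gamma_2(W,\psi'_\delta)\lesssim\ell(W).
$$
We now fix $\eps_0$ so small that this is impossible, and then choose $c_0$ accordingly.

Theorem \ref{thm:test} therefore applies with $m_1$ bits, and gives $\gamma_2(W,\psi_\delta)\lesssim\delta\sqrt m$. Since $\psi_\delta(\kappa r)\ge\kappa\psi_\delta(r)$, taking the supremum over $W$ completes the proof of Theorem \ref{thm:lower}. \qed

\subsection{An example}\label{sec:example}

We finish by showing that localized widths do not determine the number of bits.

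\begin{Theorem}
For every $\delta\le c_0$ there are compact sets $T'\subset T''\subset B_2^d$ such that
$$
\ell_*((T'-T')\cap rB_2^d)\sim\ell_*((T''-T'')\cap rB_2^d)\qquad\text{for all }r>0,
$$
and yet
$$
m(\{T''\},\delta,0.01)\gtrsim\big(\log\log(1/\delta)\big)^2\,m(\{T'\},\delta,0.01).
$$
\end{Theorem}

\begin{proof}
Let $r_l=2^{-2^l}$ and $d_l=2^{-l}r_l^{-2}$. Let $M\sim\log\log(1/\delta)$ be the largest index with $r_M\ge\delta$. Place the balls $T_l=r_lB_2^{d_l}$, $1\le l\le M$, in mutually orthogonal subspaces. Let $T'$ be their union and $T''$ their Minkowski sum. Up to constants, both localized widths lie between the maximum and the sum of the numbers $\min\{r,r_l\}\sqrt{d_l}$. These numbers first increase and then decrease geometrically, so the two widths are equivalent.

For $T'$, take $\psi(r)=C\sqrt M\,r\sqrt{\log(4/r)}$ on $[\delta,2]$, and $\psi(r)=\psi(\delta)\sqrt{r/\delta}$ below $\delta$. This is a profile. Dudley's bound gives
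$$
\gamma_2(T_l,\psi_\delta)\lesssim\sqrt{Md_l}\,r_l2^{l/2}=\sqrt M .
$$
To approximate the union, use the origin at every step, and include the approximating sets of $T_l$, with indices shifted by two, from step $l+2$ onwards. This adds at most $C2^{l/2}\psi(r_l)\lesssim\sqrt M$ for points of $T_l$. Hence $\gamma_2^2(T',\psi_\delta)\lesssim M$.

For $T''$, let $\psi$ be any profile, and put $x_l=2^l(r_l/\psi(r_l))^2$. The integral condition gives $\sum_lx_l\lesssim1$. Let $t$ be uniform in $T''$. If $2^s=d_l$ and $|S_s|\le2^{2^s}$, then $t$ is within $r_l/4$ of $S_s$ with probability at most $2^{d_l}4^{-d_l}\le1/2$. The numbers $d_l$ are distinct powers of two. Averaging over $t$ and using convexity, we obtain
$$
\gamma_2(T'',\psi_\delta)\ge\frac18\sum_{l=1}^M\sqrt{d_l}\,\psi(r_l)=\frac18\sum_{l=1}^Mx_l^{-1/2}\gtrsim M^{3/2}.
$$
The claim follows from Corollary \ref{cor:bits}.
\end{proof}

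\appendix
\section{Proof of Lemma \ref{lem:lip}}\label{app}

Let $\varphi$ be the function in the lemma. Fix $u$ and $x\neq0$, and put $a=\varphi(u)$ and $b=\|x\|_2/\sqrt{2v}$. By symmetry it suffices to show that $\varphi(u+x)\ge a-b$, and we may assume that $a>b$. For $p>1$, a change of variables, H\"older's inequality and $F^p\le F$ give
$$
\E F(u+x+\sqrt vZ)=\E\Big[F(u+\sqrt vZ)\,e^{\inr{x,Z}/\sqrt v-b^2}\Big]\le\exp\Big(-\frac{a^2}p+\frac{b^2}{p-1}\Big).
$$
For $p=a/(a-b)$, the right side equals $e^{-(a-b)^2}$. \qed

\end{document}
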